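\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand\RR{\mathbb{R}}
\newcommand\HH{\mathbf{H}}
\newcommand\BB{\mathbf{B}}
\newcommand\MM{\mathbf{M}}
\newcommand\ff{\mathbf{f}}
\newcommand\OO{\mathcal{O}}
\newcommand\EE{\mathcal{E}}
\newcommand\CC{\mathcal{C}}
\newcommand\KK{\mathcal{K}}
\newcommand\LL{\mathcal{L}}
\newcommand\dd{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\curl}{curl}

\title[Several two-link micro-swimmers in one field]{\bf How Many Two-Link Magneto-Elastic Micro-Swimmers Can One Bounded Field Control in Small Time?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Giraldi, Lissy, Moreau and Pomet showed that the two-link magneto-elastic
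micro-swimmer is not small-time locally controllable with small fields. Under their
assumptions on the parameters, we ask what field is needed to control several
non-interacting swimmers at once, locally and in small time. We find the optimal
bound for two non-parallel swimmers and, under a generic rank condition, for three
pairwise non-parallel ones. It is the least radius of a disc, centered at zero, that
contains the director circle of an ellipse through zero and the buckling fields of
the swimmers; no bound suffices if there is no such ellipse. Two identical swimmers
at an angle $\Delta\notin\pi\mathbb Z$ thus need $\sqrt{1+|\sin\Delta|}$ times the
field that one needs. Three identical swimmers can be controlled with a bounded field
exactly when their headings are distinct and lie in an open half-plane. For four or
more swimmers, identical or generic, no bound suffices.
\end{abstract}

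\maketitle

\section{Model of a group of magneto-elastic micro-swimmers}

We use the planar swimmer of \cite{GO,GP,Add}. It has two links of length $\ell$,
with drag constants $\xi,\eta$ and magnetizations $M_1,M_2$, joined by a spring of
stiffness $\kappa$. Throughout, every swimmer satisfies the assumptions of the main
theorem of \cite{Add}:
\begin{equation}\label{hyp}
\ell,\xi,\eta,\kappa>0,\qquad \xi\neq\eta,\qquad M_1M_2\neq0,\qquad M_1\neq\pm M_2 .
\end{equation}
We identify $\RR^2$ with $\mathbb C$, and write $\cdot$ for the scalar product and
$\wedge$ for the determinant. In terms of the angles $\theta,\alpha$ of
\cite{GP,Add}, our notations are as follows:
\begin{itemize}
\item at rest the swimmer is straight, with \emph{heading} $\tau=e^{i\theta^e}$ and
normal $\nu=i\tau$,
\item the state is $(P,\varphi,\beta)$, where $P$ is the position of the joint,
$\varphi=\theta+\alpha/2-\theta^e$ and $\beta=\alpha/2$, so that the links are
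$P-s\tau e^{i(\varphi+\beta)}$ and $P+s\tau e^{i(\varphi-\beta)}$,
$0\leqslant s\leqslant\ell$,
\item the control is the magnetic field
$\HH=(h+ik)\,\tau=(a+ib)\,\tau e^{i\varphi}$.
\end{itemize}

With $\dot P=(v_1+iv_2)\tau e^{i\varphi}$, half the power dissipated by the drag is
\[
\xi\ell\,(v_1^2\cos^2\!\beta+v_2^2\sin^2\!\beta)
+\eta\ell\bigl[(v_1\sin\beta+\tfrac\ell2\dot\varphi)^2+(v_2\cos\beta-\tfrac\ell2\dot\beta)^2\bigr]
+\tfrac{\eta\ell^3}{12}(\dot\varphi^2+\dot\beta^2).
\]
The balance of forces and torques says that the gradient of this expression with
respect to the velocities is opposite to the gradient of the energy
$2\kappa\beta^2-\HH\cdot\bigl(\tau e^{i\varphi}(M_1e^{i\beta}+M_2e^{-i\beta})\bigr)$.
This gives
\begin{equation}\label{sys}
\begin{aligned}
\dot P&=\tau e^{i\varphi}\bigl(-p_1(\beta)\,\dot\varphi+i\,p_2(\beta)\,\dot\beta\bigr),\\
\mu_1(\beta)\,\dot\varphi&=4\sigma\, b\cos\beta-d\,a\sin\beta,\\
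\mu_2(\beta)\,\dot\beta&=-\lambda\beta-4\sigma\, a\sin\beta+d\,b\cos\beta,
\end{aligned}
\end{equation}
where, with $\rho=\xi/\eta$,
\begin{gather*}
p_1=\frac{(\ell/2)\sin\beta}{\rho\cos^2\beta+\sin^2\beta},\qquad
p_2=\frac{(\ell/2)\cos\beta}{\rho\sin^2\beta+\cos^2\beta},\\
\mu_1=1+\frac{3\rho\cos^2\beta}{\rho\cos^2\beta+\sin^2\beta},\qquad
\mu_2=1+\frac{3\rho\sin^2\beta}{\rho\sin^2\beta+\cos^2\beta},\\
\sigma=\frac{3(M_1+M_2)}{2\eta\ell^3},\qquad d=\frac{6(M_1-M_2)}{\eta\ell^3},\qquad
\lambda=\frac{24\kappa}{\eta\ell^3}.
\end{gather*}
We also set
\begin{equation}\label{gamma}
\gamma=\kappa\,\frac{M_1+M_2}{M_1M_2}=\frac{4\sigma\lambda}{16\sigma^2-d^2},
\qquad \BB=-\gamma\,\tau .
\end{equation}
By \eqref{hyp}, none of $\sigma,d,\lambda,\gamma$ is zero. We call $\BB$ the
\emph{buckling field}: it is the only nonzero field along $\tau$ for which the
Hessian of the energy in $(\varphi,\beta)$ is singular at rest.

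A \emph{group} consists of $N$ such swimmers driven by the same uniform field
$\HH(t)$. They do not interact, hydrodynamically or magnetically. Swimmer $j$ has its
own parameters and heading, hence its own $\sigma_j,d_j,\lambda_j,\gamma_j,\tau_j,\nu_j,\BB_j$.
Two swimmers are \emph{identical} if they have the same parameters, and
\emph{parallel} if their headings are equal or opposite. A group is a control-affine
system with $4N$ states and two controls. We denote by $\mathbf O$ the equilibrium
where all swimmers are at rest and the field is zero. Since the swimmers share no
moving frame, we measure $\HH$ by its Euclidean norm.

\section{Local controllability with a bounded field}

The notion we study was introduced in \cite{Add}.

\begin{mydef}[STLC($q$)]
Let $q\geqslant0$. A group is \emph{STLC($q$)} if, for each $T>0$, the state
$\mathbf O$ has a neighborhood in which any point can be steered to any other, in
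time $T$, by a field with $\|\HH\|_\infty\leqslant q+T$.
\end{mydef}

Small-time local controllability (STLC) is the case $q=0$. If a group is STLC($q$),
so is every part of it. The next lemma is stated in \cite{Add} for $q=0$.

\begin{lem}[Loops]\label{loops}
If a group is STLC($q$), then for each $T>0$ it has a non-constant trajectory on
$[0,T]$, from $\mathbf O$ to $\mathbf O$, with $\|\HH\|_\infty\leqslant q+T$.
\end{lem}
\begin{proof}
Use the definition twice with time $T/2$, to reach a nearby state and to return.
\end{proof}

The optimal $q$ will be given by a construction in the plane of the fields. Recall
that the \emph{director circle} of an ellipse with center $c$ and semi-axes
$a_1,a_2>0$ is the circle with center $c$ and radius $\sqrt{a_1^2+a_2^2}$.

\begin{mydef}[Critical bound]
For such an ellipse $\EE$, let
\[
q(\EE)=|c|+\sqrt{a_1^2+a_2^2}
\]
be the largest modulus of a point of its director circle. The \emph{critical bound}
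of a group is
\[
q_*=\inf\bigl\{\,q(\EE)\ :\ \EE\text{ is an ellipse passing through }0,\BB_1,\dots,\BB_N\bigr\},
\]
with $q_*=+\infty$ if there is no such ellipse.
\end{mydef}

If all the $\BB_j$ are equal, then $q_*=|\BB_1|$. Indeed, an ellipse lies inside its
director circle, and thin ellipses with major axis $[0,\BB_1]$ approach this value.

\section{From one swimmer to several}

The following proposition collects earlier results on a single swimmer. The
transverse field is small in all of them, so the choice of norm does not matter.

\begin{prop}[\cite{GP,Add,Mor,GLMP}]\label{old}
Assume \eqref{hyp} and $N=1$. The swimmer is STLC($2|\gamma|$) \cite{GP} but not
STLC \cite{Add}. It is STLC around the constant parallel field $-\gamma$, hence
STLC($|\gamma|$) \cite{Mor}, and it is STLC around no other constant parallel field
\cite{GLMP}.
\end{prop}

These works rely on the fact that one component of the field has no effect at rest.
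This is lost with two non-parallel swimmers, because the component that helps one of
them bends the other. Our main result is the following.

\begin{thm}\label{main}
Consider a group of $N$ swimmers, each satisfying \eqref{hyp}.
\begin{enumerate}
\item[(i)] If the group is STLC($q$), then $q\geqslant q_*$.
\item[(ii)] Assume that $N\leqslant3$ and that no two swimmers are parallel. If
$N=3$, assume also that each of the two families
\begin{equation}\label{rank}
\bigl(\sigma_j\nu_j,\ \sigma_j^2+\tfrac14d_j^2\bigr)_{j}\ \text{ in }\RR^3,
\qquad
\bigl(\nu_j,\ \lambda_j\nu_j,\ \sigma_j\bigr)_{j}\ \text{ in }\RR^5
\end{equation}
is linearly independent. Then the group is STLC($q$) if and only if $q\geqslant q_*$.
\item[(iii)] Assume that $N\geqslant4$. If four of the swimmers are identical, the
group is not STLC($q$) for any $q$. The same conclusion holds for all parameters and
headings outside a closed set of measure zero.
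\end{enumerate}
\end{thm}

The families \eqref{rank} are independent for one swimmer and for two non-parallel
swimmers. They are also independent for three identical swimmers with distinct
headings, since three points of a circle are not collinear. Their minors are rational
functions of the data, so the condition is generic. For $N=1$ we recover the value
$|\gamma|$ of Proposition~\ref{old}. For larger groups we get explicit answers.

\begin{cor}\label{cor}
Assume \eqref{hyp}.
\begin{enumerate}
\item[(a)] Two swimmers whose headings make an angle $\Delta\notin\pi\mathbb Z$ are
STLC($q$) if and only if
\begin{equation}\label{pair}
q^2\geqslant\frac{\gamma_1^2+\gamma_2^2}2+
\sqrt{\Bigl(\frac{\gamma_1^2-\gamma_2^2}2\Bigr)^{\!2}+\gamma_1^2\gamma_2^2\sin^2\Delta}\,.
\end{equation}
For identical swimmers this reads $q\geqslant|\gamma|\sqrt{1+|\sin\Delta|}$. Two
identical parallel swimmers are not STLC($q$) for any $q$.
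\item[(b)] Three identical swimmers are STLC($q$) for some $q$ if and only if their
headings are distinct and lie in an open half-plane bounded by a line through $0$.
For the headings $e^{-i\delta},1,e^{i\delta}$ with $0<\delta<\pi/2$, the optimal
bound is $\frac12|\gamma|\bigl(1+\sqrt{2+1/\cos\delta}\,\bigr)$.
\end{enumerate}
\end{cor}

The proofs use the plane curve $U(t)=\int_0^t\HH$ and its \emph{moments}. These
vanish at $t=0$ and solve
\begin{equation}\label{mom}
\begin{gathered}
\dot U=\HH,\qquad \dot V=U,\qquad \dot A=\tfrac12\,U\wedge\HH,\qquad
\dot{\widetilde V}=V,\qquad\dot{\widetilde A}=A,\\
\dot S=UU^{\top},\qquad \dot m=\tfrac13(U\wedge\HH)\,U,\qquad
\dot J_j=(\nu_j\cdot U)^3(\gamma_j+\tau_j\cdot\HH).
\end{gathered}
\end{equation}
For a control on $[0,T]$, let $\MM\in\RR^{13}$ be the final value of
$(U,V,A,\widetilde V,\widetilde A,S,m)$, and let $J\in\RR^N$ be that of $(J_j)_j$.
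Replacing $\HH$ by $\HH(\cdot/\varepsilon)$ on $[0,\varepsilon T]$ is called
\emph{rescaling}. It multiplies $U$ by $\varepsilon$, $(V,A)$ by $\varepsilon^2$,
$(\widetilde V,\widetilde A,S,m)$ by $\varepsilon^3$ and $J$ by $\varepsilon^4$.

A control is \emph{closed} if $U(T)=0$. In that case $A$ and $m$ are the signed area
and the first moment of the region enclosed by $U$. A control is \emph{balanced} if
$U$, $V$ and $A$ all vanish at time $T$. It is \emph{regular} if the polynomial map
$\HH\mapsto(\MM,J)$, defined on $L^\infty([0,T],\RR^2)$, is a submersion there.

We need three lemmas. The first expresses the motion of a swimmer through the moments.

\begin{lem}[Expansion]\label{exp}
Each swimmer has coordinates $(X,Y,\varphi,\beta)$, centered at its rest position,
with the following property. Let $T\leqslant1$ and
$\|\HH\|_\infty\leqslant\bar q$, and set $u=\nu\cdot U$ and
$E=T\tr S(T)+|U(T)|^2$. The solution starting at rest satisfies
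\begin{gather}
\label{e0}
\sup_{[0,T]}\bigl(|\varphi-\sigma u|+|\beta-d\,u|\bigr)=\OO\Bigl(\int_0^T|u|\,\dd t\Bigr),\\
\label{e1}
X(T)=\int_0^Tu^2\,(\gamma+\tau\cdot\HH)\,\dd t+\OO\Bigl(T\int_0^Tu^2\,\dd t\Bigr),\\
\label{e2}
X(T)=\LL^X(\MM)+\OO(E),\qquad \varphi(T)=\LL^\varphi(\MM)+\OO(E),\\
\label{e3}
\beta(T)=\LL^\beta(\MM)+\OO(T^4+|U(T)|^2),\qquad Y(T)=J+\OO(T^5).
\end{gather}
Here the constants depend only on $\bar q$ and the swimmer, $J$ stands for the
component attached to this swimmer, and
\begin{align*}
\LL^X&=\gamma\,\nu\cdot S\nu-2\,\nu\cdot m,\\
\LL^\varphi&=\sigma\,\nu\cdot U+(\sigma^2+\tfrac14d^2)A-\tfrac14\lambda d^2\;\tau\cdot S\nu
+\sigma(\sigma^2+\tfrac32d^2)\,\tau\cdot m,\\
\LL^\beta&=-\lambda d\,\bigl(\nu\cdot V-\lambda\,\nu\cdot\widetilde V+5\sigma\widetilde A\,\bigr)
+\text{a linear form in }(U,A,S,m).
\end{align*}
\end{lem}

The second lemma is a sharp weighted isoperimetric inequality. For $q>0$, define the
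closed convex cone
\[
\CC_q=\bigl\{(S,m)\ :\ S\geqslant0,\ \ 2\,(\tr R)\,|Rm|\leqslant q\tr(R^2S)\ \text{ for all }R\geqslant0\bigr\},
\]
where $S$ and $R$ are real symmetric $2\times2$ matrices. For $S>0$ and $m\neq0$,
let
\[
\EE(S,m)=\{\,ip\ :\ p\cdot Sp=2\,p\cdot m\,\}.
\]
These are all the ellipses through $0$. Since $\BB_j=i\gamma_j\nu_j$,
\begin{equation}\label{onell}
\BB_j\in\EE(S,m)\iff\LL^X_j(S,m)=0 .
\end{equation}

\begin{lem}[Isoperimetric inequality]\label{iso}
Let $q>0$.
\begin{enumerate}
\item[(a)] $\CC_q$ is the closed convex cone generated by the moments $(S,m)$ of the
closed controls with $\|\HH\|_\infty\leqslant q$. The same is true with
$\|\HH\|_\infty<q$.
\item[(b)] For $R>0$ and $\zeta\in\RR^2$, the maximum of $2\,\zeta\cdot m/\tr(R^2S)$
on $\CC_q\setminus\{0\}$ equals $q\,|R^{-1}\zeta|/\tr R$.
\item[(c)] If $(S,m)\in\CC_q$ and $S$ is singular, then $m=0$. If $S>0$ and
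$m\neq0$, then $(S,m)\in\CC_q$ if and only if $q(\EE(S,m))\leqslant q$.
\end{enumerate}
\end{lem}

The third lemma says that the other moments impose no further restriction.

\begin{lem}[Realization]\label{real}
Assume that $N\leqslant3$ and that no two swimmers are parallel. Let $(S_0,m_0)$ be
interior to $\CC_q$ and let $(\widetilde V_0,\widetilde A_0)\in\RR^3$. There are an
integer $n\geqslant1$ and a regular balanced control, on some interval and with
$\|\HH\|_\infty<q$, whose final moments satisfy $J=0$ and
$(\widetilde V,\widetilde A,S,m)=n\,(\widetilde V_0,\widetilde A_0,S_0,m_0)$.
\end{lem}

We first derive the results from these lemmas, and prove the lemmas afterwards.

\begin{proof}[Proof of Theorem \ref{main}]
We begin with an observation, valid when two of the swimmers are not parallel:
\begin{equation}\label{obs}
\begin{minipage}{.85\textwidth}
the forms $\LL^X_j$ have a common zero in $\CC_q\setminus\{0\}$ if and only if some
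ellipse $\EE$ through $0,\BB_1,\dots,\BB_N$ has $q(\EE)\leqslant q$.
\end{minipage}
\end{equation}
Indeed, a common zero with $m=0$ has $S\nu_j=0$ for all $j$, hence $S=0$. So a
nonzero one has $m\neq0$, and \eqref{obs} follows from Lemma~\ref{iso}(c) and
\eqref{onell}.

\smallskip
\emph{Part (i).} Fix $q'>q$. For small $T$, Lemma~\ref{loops} gives a non-constant
loop with $\|\HH\|_\infty\leqslant q'$. Its field is not zero, so
$I=\tr S(T)=\int_0^T|U|^2$ is positive.

Suppose first that two swimmers are not parallel. Since $\beta_j(T)=0$, estimate
\eqref{e0} gives $\nu_j\cdot U(T)=\OO(\int_0^T|U|)$ for all $j$. By the
Cauchy--Schwarz inequality,
\begin{equation}\label{small}
|U(T)|^2=\OO(TI),\qquad\text{hence}\qquad E=\OO(TI).
\end{equation}
Close the curve $U$ by the segment from $U(T)$ to $0$, run at speed $q'$. This leaves
$m$ unchanged and changes $S$ by $\OO(|U(T)|^3)=\OO(TI)$. The resulting pair lies in
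$\CC_{q'}$. Since $|m|\leqslant q'I/3$, the pairs $(S,m)/I$ have a limit point as
$T\to0$. It belongs to $\CC_{q'}$ and its matrix has trace one. By \eqref{e2} and
\eqref{small}, all the $\LL^X_j$ vanish on it. Then \eqref{obs} gives
$q_*\leqslant q'$, and we let $q'$ tend to $q$.

Suppose now that all swimmers are parallel, and let $u=\nu_1\cdot U$. If $u$ were
zero, the loop would be constant by \eqref{e0} and \eqref{sys}. Since
$\gamma_j+\tau_j\cdot\HH=\pm\,\tau_1\cdot(\HH-\BB_j)$, estimate \eqref{e1} gives
\[
\tau_1\cdot\BB_j=\frac{\int_0^Tu^2\;\tau_1\cdot\HH\,\dd t}{\int_0^Tu^2\,\dd t}+\OO(T)
\qquad\text{for all }j .
\]
Letting $T\to0$, we see that all the $\BB_j$ are equal and that
$q_*=|\BB_1|\leqslant q$.

\smallskip
\emph{Part (ii).} Let $q\geqslant q_*$ and $T>0$, and set $q'=q+T$. There is an
ellipse $\EE(S_0,m_0)$ through the $\BB_j$ with $q(\EE(S_0,m_0))<q'$. By
Lemma~\ref{iso}(c) and continuity, $(S_0,m_0)$ is interior to $\CC_{q'}$.

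The linear map $\LL=(\LL^X_j,\LL^\varphi_j,\LL^\beta_j)_j:\RR^{13}\to\RR^{3N}$ is
block triangular with respect to the three sets of variables $(S,m)$, $(U,A)$ and
$(V,\widetilde V,\widetilde A)$. Its first diagonal block is onto because the
matrices $\nu_j\nu_j^\top$ are independent. The other two are onto because the
families \eqref{rank} are independent. Hence $\LL$ has a linear right inverse
$\LL^+$, and its kernel contains a vector $\MM_0$ with last components $(S_0,m_0)$.

After multiplying $\MM_0$ by a positive integer, Lemma~\ref{real} provides a regular
balanced control $\HH^0$ on some $[0,T_0]$, with $\|\HH^0\|_\infty<q'$, with $J=0$,
and with the same $(\widetilde V,\widetilde A,S,m)$ as $\MM_0$. Near the moments of
$\HH^0$, the map $\HH\mapsto(\MM,J)$ has a continuous right inverse with values in
$\{\|\HH\|_\infty<q'\}$.

Fix a small $\delta>0$, and let $\omega=(\omega',\omega'')$ range over the closed
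unit ball of $\RR^{3N}\times\RR^N$. For all small $\varepsilon$ there is a control on
$[0,\varepsilon T_0]$, bounded by $q'$ and continuous in $\omega$, whose moments are
\[
\MM=\varepsilon^3\,(\MM_0+\delta\,\LL^+\omega'),\qquad J=\varepsilon^4\delta\,\omega'' .
\]
Indeed, before rescaling these values have $U=\OO(\varepsilon^2)$ and
$(V,A)=\OO(\varepsilon)$. They are therefore within $\OO(\delta+\varepsilon)$ of the
moments of $\HH^0$, and the right inverse applies.

For this control $E=\OO(\varepsilon^4)$. By \eqref{e2} and \eqref{e3}, it steers
$\mathbf O$ to a state with
\begin{equation}\label{final}
\Bigl(\frac{(X_j,\varphi_j,\beta_j)_j}{\varepsilon^3\delta},\ \frac{(Y_j)_j}{\varepsilon^4\delta}\Bigr)
=\omega+\OO(\varepsilon/\delta).
\end{equation}
Fix $\varepsilon$ so that the error is at most $1/4$ and
$\varepsilon T_0\leqslant T$. Precede the control by the zero field, to obtain total
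time $T$. If the initial state is close enough to $\mathbf O$, the left-hand side of
\eqref{final} is a continuous function of $\omega$ that stays within $1/2$ of the
identity. By Brouwer's theorem, its image contains the ball of radius $1/2$. This
ball corresponds to a fixed neighborhood of $\mathbf O$, so the group is STLC($q$).
The converse is part (i).

\smallskip
\emph{Part (iii).} It is enough to treat $N=4$. The eight forms
$\LL^X_j,\LL^\varphi_j$ depend only on the eight variables $(U,A,S,m)$. Let $D$ be
their determinant, and suppose $D\neq0$. Then the swimmers are not all parallel,
since otherwise $(\tau_1,0,0,0)$ would be a common zero. So \eqref{small} holds along
loops with a given bound on the field, and \eqref{e2} gives $(U,A,S,m)=\OO(TI)$ at
time $T$. In particular $I=\OO(TI)$, hence $I=0$ for small $T$. By
Lemma~\ref{loops}, the group is not STLC($q$) for any $q$.

Let us show that $D\neq0$ for identical swimmers with distinct headings. Let
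$(U,A,S,m)$ be a common zero, and write $Sz=sz+\varsigma\bar z$ with $s\in\RR$ and
$\varsigma\in\mathbb C$. Then
\[
\nu_j\cdot S\nu_j=s-\operatorname{Re}(\varsigma\bar\tau_j^{\,2}),\qquad
\tau_j\cdot S\nu_j=\operatorname{Im}(\varsigma\bar\tau_j^{\,2}).
\]
Choose real numbers $c_j$, not all zero, with $\sum c_j=0$ and $\sum c_j\tau_j=0$.
The relations $\sum c_j\LL^X_j=\sum c_j\LL^\varphi_j=0$ reduce to
$\varsigma\sum c_j\bar\tau_j^{\,2}=0$. This last sum is not zero, because the
Vandermonde matrix $(\tau_j^{\,l})$, $-2\leqslant l\leqslant1$, is invertible. Hence
$\varsigma=0$, and $2\nu_j\cdot m=\gamma s$ for all $j$. The $\nu_j$ are not
collinear, so $m=0$ and $s=0$. For the same reason, the equations $\LL^\varphi_j=0$
now give $U=0$ and $A=0$. Thus $D\neq0$.

Two identical swimmers with the same heading make the same motion when started at
rest, so a group containing them is never STLC($q$). This completes the case of
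identical swimmers. Finally, $D$ is a rational function of the parameters and of the
$e^{i\theta_j^e}$, and it is not identically zero. Its zero set is therefore closed
and of measure zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Let $q>0$. The set $\CC_q\cap\{\tr S=1\}$ is compact and convex. By separation,
the condition in \eqref{obs} fails if and only if some form
$c_1\gamma_1\LL^X_1+c_2\gamma_2\LL^X_2$ is positive on this set. Testing with $m=0$
and $S=\tau_j\tau_j^\top$ shows that such a form has $c_j=x_j^2$ with $x_1,x_2>0$.

Let $\Pi$ be the matrix with columns $x_j\gamma_j\nu_j$. The form equals
$\tr(R^2S)-2\zeta\cdot m$, with $R=(\Pi\Pi^\top)^{1/2}$ and $\zeta=\Pi x$. We have
$|R^{-1}\zeta|=|x|$ and
\[
(\tr R)^2=\tr R^2+2\det R=\gamma_1^2x_1^2+\gamma_2^2x_2^2+2\,|\gamma_1\gamma_2\sin\Delta|\,x_1x_2 .
\]
By Lemma~\ref{iso}(b), the form is positive exactly when $q^2|x|^2<(\tr R)^2$. Hence
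$q_*^2$ is the supremum of $(\tr R)^2/|x|^2$ over $x_1,x_2>0$. The quadratic form
above has positive coefficients, so this supremum is its largest eigenvalue, which is
the right-hand side of \eqref{pair}. Theorem~\ref{main}(ii) concludes.

Identical swimmers with equal headings were treated above. With opposite headings,
$\BB_1,0,\BB_2$ are distinct and collinear, so $q_*=+\infty$.

(b) The headings must be distinct. If they lie in no open half-plane, then $0$ is in
the convex hull of the $\BB_j$, and no ellipse passes through the four points.
Otherwise no two swimmers are parallel, and the four points are the vertices of a
strictly convex quadrilateral. In affine coordinates along its diagonals they are
$(x_1,0)$, $(-x_2,0)$, $(0,y_1)$, $(0,-y_2)$ with $x_i,y_i>0$. They lie on the
ellipse
\[
\frac{(x-x_1)(x+x_2)}{x_1x_2}+\frac{(y-y_1)(y+y_2)}{y_1y_2}+1=0 .
\]
So $q_*$ is finite, and Theorem~\ref{main}(ii) applies.

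For the headings $e^{-i\delta},1,e^{i\delta}$, the common zeros of the $\LL^X_j$ in
$\CC_q\cap\{\tr S=1\}$ form a convex set. It is invariant under the linear involution
that reflects $\EE(S,m)$ in the real axis. By averaging, $q_*$ is attained at a
symmetric ellipse. There is only one: its center is $-\gamma/2$, and its squared
semi-axes are $\gamma^2/4$ and $\gamma^2(1+\cos\delta)/(4\cos\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{exp}]
\emph{Coordinates.} Let $g(\beta)=\frac{4\sigma}d\int_0^\beta\mu_2/\mu_1$ and
$\psi=\varphi-g(\beta)$. The function $g$ is odd and $g'(0)=\sigma/d$. Eliminating
$b$ from \eqref{sys} and using \eqref{gamma}, we get
\[
\dot\psi=\frac{16\sigma^2-d^2}{d\,\mu_1(\beta)}\,(\gamma\beta+a\sin\beta).
\]
With $P^e$ the position of the joint at rest, set
\[
F(\beta)=\int_0^\beta e^{ig}\,(ip_2-p_1g'),\qquad Z=\bar\tau\,(P-P^e)-e^{i\psi}F(\beta).
\]
Then $\dot Z=e^{i\psi}W(\beta)\dot\psi$ with $W=-e^{ig}p_1-iF$. One has $W(0)=0$ and
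$W'=e^{ig}(p_2-p_1')$. The function $p_2-p_1'$ is even, and its value at $0$ is
$\frac\ell2(1-1/\rho)\neq0$. Hence, for a real constant $c_0\neq0$,
\begin{equation}\label{Zdot}
\dot Z=c_0\,e^{i\psi}\beta^2\,(\gamma+a)\Bigl(1+\frac{i\sigma}{2d}\,\beta\Bigr)+\OO(\beta^4).
\end{equation}
We take $X=\operatorname{Re}Z/(c_0d^2)$ and $Y=2\operatorname{Im}Z/(c_0\sigma d^2)$.

\smallskip
\emph{The position.} Let $w=(\varphi,\beta)$ and $v=\tau\cdot U$, so that $\dot u=k$
and $\dot v=h$. Substituting $a+ib=(h+ik)e^{-i\varphi}$ in \eqref{sys} gives
\begin{equation}\label{wdot}
\dot w=k\,\ff+\Lambda w-h\,\Gamma w+k\,\mathcal Q(w)+\OO(|w|^3),
\end{equation}
where $\mathcal Q$ is a homogeneous quadratic map and
\[
\ff=\begin{pmatrix}\sigma\\ d\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}0&0\\0&-\lambda\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}\sigma&d/4\\ d&4\sigma\end{pmatrix}.
\]
Set $y=w-u\,\ff$, $L=\int_0^T|u|$, $I=\int_0^T|u|^2$ and $r(t)=|u(t)|+L$. Since
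$\dot y=\OO(|u|+|y|)$, Gronwall's lemma gives $y=\OO(L)$, which is \eqref{e0}. It
follows that $w$, $\dot y$ and $\dot\psi$ are $\OO(r)$, and that $\psi=\OO(L)$.
Moreover
\begin{equation}\label{err}
r=\OO(T),\qquad L^2\leqslant TI,\qquad \int_0^T(rL+r^3)\,\dd t=\OO(TI).
\end{equation}
Since $a=h+\OO(r)$ and $L=\OO(T^2)$, the real and imaginary parts of \eqref{Zdot}
are
\[
\dot X=u^2(\gamma+h)+\OO(rL+r^3),\qquad \dot Y=u^3(\gamma+h)+\OO(T^4).
\]
This proves \eqref{e1} and the formula for $Y$. Integrating by parts in \eqref{mom},
we have, up to boundary terms that are $\OO(|U(T)|^2)$,
\begin{equation}\label{ibp}
\int_0^Tu^2h\,\dd t=-2\,\nu\cdot m,\qquad \int_0^Tuvh\,\dd t=-\tau\cdot m,\qquad\int_0^Tvk\,\dd t=A .
\end{equation}
The first of these relations gives the formula for $X$ in \eqref{e2}.

\smallskip
\emph{The angles.} From now on, replace $|u|$ by $|U|$ in the definitions of $L$,
$I$ and $r$. The bounds above remain true. In addition $v=\OO(r)$ and
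$r(T)^2=\OO(E)$.

The term $k\mathcal Q(w)$ is a linear combination of the $\dot uu^2$, $\dot uuy_i$
and $\dot uy_iy_l$. One integration by parts shows that its integral is
$\OO(r(T)^3+\int r^3)=\OO(E)$. Next, by \eqref{wdot} and \eqref{err},
\[
-\int_0^Th\,w\,\dd t=\int_0^Tv\,\dot w\,\dd t+\OO(E)
=\int_0^Tv\,\bigl(k\,\ff+u\,\Lambda\ff-uh\,\Gamma\ff\bigr)\,\dd t+\OO(E).
\]
Integrating \eqref{wdot} and using \eqref{ibp}, we obtain
\begin{equation}\label{wT}
w(T)=(\nu\cdot U)\,\ff+\Lambda\!\int_0^T\!w\,\dd t+A\,\Gamma\ff+(\tau\cdot S\nu)\,\Gamma\Lambda\ff
+(\tau\cdot m)\,\Gamma^2\ff+\OO(E).
\end{equation}
The first row of $\Lambda$ is zero, so the first component of \eqref{wT} is the
formula for $\varphi$.

Finally, $\dot y=u\Lambda\ff-uh\Gamma\ff+\OO(T^2)$ and
$\int_0^tuh=\frac12u(t)v(t)-A(t)$. Integrating twice gives
\[
\int_0^Tw\,\dd t=(\nu\cdot V)\,\ff+(\nu\cdot\widetilde V)\,\Lambda\ff
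+\bigl(\widetilde A-\tfrac12\tau\cdot S\nu\bigr)\Gamma\ff+\OO(T^4).
\]
Insert this in the second component of \eqref{wT}. Since $TI=\OO(T^4)$, we get the
formula for $\beta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{iso}]
\emph{The inequality.} Let $R\geqslant0$. As $R$ is symmetric,
$\partial_z(Rz)=\frac12\tr R$. The exterior derivative of the complex one-form
$(Rz)^2\,\dd\bar z$ is therefore $-2i(\tr R)Rz$ times the area form. That of
$\frac13(z\wedge\dd z)\,z$ is $z$ times the area form. Hence every closed control
satisfies
\begin{equation}\label{calib}
\int_0^T(RU)^2\;\overline{\HH}\,\dd t=-2i\,(\tr R)\,Rm .
\end{equation}
If $\|\HH\|_\infty\leqslant q$, the left-hand side has modulus at most
$q\int|RU|^2=q\tr(R^2S)$. Thus $(S,m)\in\CC_q$.

\smallskip
\emph{Extremal curves.} Let $R>0$ and let $n$ be a unit vector. We construct a
closed control with $|\HH|=q$ such that
\begin{equation}\label{extr}
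2\,(\tr R)\,Rm=q\tr(R^2S)\;n .
\end{equation}
By \eqref{calib}, it suffices that $\HH$ be a positive multiple of $i\bar n(RU)^2$.

Let $\chi(\vartheta)$ be a smooth argument of
$i\bar n\,(Re^{i\vartheta})^2e^{-i\vartheta}$. Since $\det R>0$, we have
$\chi(\vartheta+\pi)=\chi(\vartheta)+\pi$. So there are $\vartheta_0<\vartheta_1$
with $\chi(\vartheta_0)=0$, $\chi(\vartheta_1)=\pi$, and $0<\chi<\pi$ in between. On
$(\vartheta_0,\vartheta_1)$, take a positive solution of $r'=r\cot\chi$. The tangent
to the curve $z=re^{i\vartheta}$ is $re^{i(\chi+\vartheta)}/\sin\chi$, a positive
multiple of $i\bar n(Rz)^2$.

Because $\chi$ is Lipschitz, $\cot\chi\geqslant c/(\vartheta-\vartheta_0)$ near
$\vartheta_0$ and $\cot\chi\leqslant-c/(\vartheta_1-\vartheta)$ near $\vartheta_1$,
for some $c>0$. So $r$ tends monotonically to $0$ at both ends. The curve thus goes
from $0$ to $0$ and has finite length. Running along it at speed $q$ gives
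\eqref{extr}.

\smallskip
\emph{Part (b).} On $\CC_q$ we have
\[
2\,\zeta\cdot m\leqslant2\,|R^{-1}\zeta|\,|Rm|\leqslant\frac{q\,|R^{-1}\zeta|}{\tr R}\,\tr(R^2S).
\]
Equality holds for the closed control \eqref{extr} with $n$ in the direction of
$R^{-1}\zeta$.

\smallskip
\emph{Part (a).} Let $\tr(QS)-2\zeta\cdot m$, with $Q$ symmetric, be a linear form
that is nonnegative on the closed controls bounded by $q$. We must show that it is
nonnegative on $\CC_q$. A pause of length $s$ at a point $p$ of the curve adds
$s\,pp^\top$ to $S$ and leaves $m$ unchanged, so $Q\geqslant0$. Adding an arbitrarily
small multiple of $\tr S$, we may assume $Q=R^2$ with $R>0$. The maximum in (b) is
attained by a closed control, so it is at most $1$, as required.

Slowing a curve down slightly multiplies $S$ by a factor close to $1$ and preserves
$m$. The strict bound therefore gives the same closed cone.

\smallskip
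\emph{Part (c).} If $Sn=0$ with $|n|=1$, take $R=\mathrm{Id}+s\,nn^\top$ with
$s\geqslant0$. This gives $2(2+s)|m|\leqslant q\tr S$ for all such $s$, so $m=0$.

Now let $S>0$ and $c=S^{-1}m\neq0$. For any real matrix $G$, the matrix
$R=(G^\top G)^{1/2}$ satisfies $|\tr G|\leqslant\tr R$, $|Gm|=|Rm|$ and
$\tr(GSG^\top)=\tr(R^2S)$. So the least $q$ with $(S,m)\in\CC_q$ is
\[
\max_{|n|=1}\ \max_{G\neq0}\ \frac{2\,(\tr G)\,(n\cdot Gm)}{\tr(GSG^\top)} .
\]
For the scalar product $\langle G,G'\rangle=\tr(GSG'^\top)$, we have
$\tr G=\langle G,S^{-1}\rangle$ and $n\cdot Gm=\langle G,nc^\top\rangle$. The maximum
of $2\langle G,G_1\rangle\langle G,G_2\rangle$ on the unit sphere is
$\langle G_1,G_2\rangle+\|G_1\|\,\|G_2\|$. The least $q$ is therefore
\[
\max_{|n|=1}\Bigl(n\cdot c+\sqrt{(c\cdot Sc)\tr S^{-1}}\Bigr)=|c|+\sqrt{(c\cdot Sc)\tr S^{-1}} .
\]
The ellipse $(p-c)\cdot S(p-c)=c\cdot Sc$ has center $c$, and its squared semi-axes
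add up to $(c\cdot Sc)\tr S^{-1}$. Its image by a quarter turn about $0$ is
$\EE(S,m)$, so this number is $q(\EE(S,m))$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{real}]
All controls in this proof satisfy $\|\HH\|_\infty<q$, and their durations are
arbitrary. Let $\Psi\in\RR^8\times\RR^N$ denote the final value of
$(\widetilde V,\widetilde A,S,m;J)$. The right-hand sides of \eqref{mom} depend only
on $U,V,A$ and $\HH$. So, when a balanced control is followed by any other control,
their moments add up. Note also that the cubes $(\nu_j\cdot U)^3$ are linearly
independent polynomials in $U$, since no two swimmers are parallel.

\smallskip
\emph{Step 1: steering $(U,V,A)$.} We claim that any value of $(U,V,A)$ can be
steered to any value with $U=0$. If $U=0$ initially, this can be done with
$\int|U|^2$ arbitrarily small.

First bring $U$ to $0$ along a segment. Then adjust $A$ by running $l$ times, at
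speed $q/2$, around a circle through $0$ of radius $\OO(l^{-1/2})$. Along the way,
$\int|U|$ stays bounded as $l\to\infty$. Finally, adjust $V$ by a short radial
excursion with a pause of suitable length. This leaves $A$ unchanged, and its
$\int|U|$ is the size of the correction, which is bounded. Since $\sup|U|$ is
arbitrarily small in the last two phases, the claim follows.

\smallskip
\emph{Step 2: there is a regular balanced control.} On $[0,1]$, with $\delta>0$
small, take
\[
U(t)=\delta\,\bigl(e^{t}+e^{\sqrt2\,t}-2,\ e^{\sqrt3\,t}+e^{\sqrt5\,t}-2\bigr).
\]
The function $t$ and the four exponentials are algebraically independent, hence so
are the five components of $(t,U,\dot U)$. A linear combination of the final moments
can be written
\[
c_0\cdot U(1)+\int_0^1\bigl(F(t,U)+G(t,U)\cdot\dot U\bigr)\,\dd t,
\]
with $F$ and $G$ polynomial. If $c_1,c_2,c_3,c_4,Q,c_5,e_j$ are the coefficients of
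$V,\widetilde V,A,\widetilde A,S,m,J_j$, then $\partial_tG=-\frac12c_4\,iU$ and
\begin{align*}
F&=\bigl(c_1+(1-t)c_2\bigr)\cdot U+U\cdot QU+\textstyle\sum_j e_j\gamma_j(\nu_j\cdot U)^3,\\
\curl G&=c_3+(1-t)c_4+c_5\cdot U-3\textstyle\sum_j e_j(\nu_j\cdot U)^2 .
\end{align*}
Suppose that the differential of this combination vanishes at our control. Then the
Euler--Lagrange equation $\nabla F-\partial_tG-(\curl G)\,i\dot U=0$ holds along the
curve, hence identically in $(t,U,\dot U)$. So $\curl G=0$, which gives
$c_3=c_4=0$ and $c_5=0$. Then $\nabla F=0$, so $c_1$, $c_2$, $Q$ and the $e_j$
vanish, and finally $c_0=0$.

The control is thus regular. Extend it to a balanced control by Step 1. It remains
regular, because the flow of \eqref{mom} along the extension is a diffeomorphism.

\smallskip
\emph{Step 3: the cone of balanced controls.} Let $\KK$ be the closed convex cone
generated by the values of $\Psi$ on balanced controls. We show that
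\begin{equation}\label{cone}
\KK\supset\RR^3\times\CC_q\times\RR^N .
\end{equation}
Rescale a control, divide $\Psi$ by $\varepsilon^3$ or by $\varepsilon^4$, and let
$\varepsilon$ tend to $0$ or to $\infty$ respectively. This shows that $\KK$ is a
product $\KK'\times\KK''$ of closed convex cones in $\RR^8$ and $\RR^N$.

By Step 1, some balanced control passes through any given value $(0,V_1,A_1)$ of
$(U,V,A)$. A pause of length $s$ there adds $s(V_1,A_1)$ to
$(\widetilde V,\widetilde A)$ and changes no other final moment. Letting
$s\to\infty$ gives $\RR^3\times\{0\}\subset\KK'$. By Step 1 again, any closed control
extends to a balanced one with an arbitrarily small change of $(S,m)$. With
Lemma~\ref{iso}(a), we get $\RR^3\times\CC_q\subset\KK'$.

For $p\in\RR^2$, take a balanced control whose curve visits $p$ and $-p/2$. Insert a
pause of length $s$ at $p$ and one of length $2s$ at $-p/2$. The control remains
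balanced, and $J_j$ changes by $\frac34s\,\gamma_j(\nu_j\cdot p)^3$. So $\KK''$
contains all the vectors $(\gamma_j(\nu_j\cdot p)^3)_j$. They form a symmetric set
that spans $\RR^N$, which proves \eqref{cone}.

\smallskip
\emph{Step 4: exact realization.} Let $\Omega$ be the set of values of $\Psi$ on
regular balanced controls. It is open, and it is nonempty by Step 2. It is stable
under addition of the value of any balanced control. If it contains a ball $B(c,r)$,
it therefore contains $B(lc,lr)$ for every integer $l\geqslant1$.

By \eqref{cone}, $\Psi_0=(\widetilde V_0,\widetilde A_0,S_0,m_0;0)$ is interior to
$\KK$. Hence it is interior to the convex cone generated by finitely many values
$\Psi_1,\dots,\Psi_s$ of balanced controls. Fix $l$ with $lr>\sum_{i\geqslant1}|\Psi_i|$.
For a large integer $n$, we can write $n\Psi_0-lc=\sum_{i\geqslant1} t_i\Psi_i$ with
$t_i\geqslant0$. Then $n\Psi_0-\sum_{i\geqslant1}\lfloor t_i\rfloor\Psi_i$ lies in
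$B(lc,lr)\subset\Omega$, and so $n\Psi_0\in\Omega$.
\end{proof}

\section{Conclusion}

For identical swimmers satisfying \eqref{hyp}, Theorem~\ref{main} and
Corollary~\ref{cor} decide STLC($q$) for every $N$, all headings and every $q$. At
most three can be controlled together. For different swimmers, three exceptional
situations remain in which we have only necessary conditions: groups containing
parallel swimmers with the same buckling field, triples for which a family in
\eqref{rank} is dependent, and larger groups all of whose determinants $D$ vanish.

As regards control theory, the negative parts of the proof extend the loop argument of
\cite{Add}, and the positive part is in the spirit of Coron's return method
\cite{Cor}. Kawski's examples \cite{Kaw} already show that small-time controllability
can depend on the bound on the control. With one input, however, the first quadratic
obstruction persists for every bound \cite{Sus}. Further quadratic obstructions are
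given in \cite{BM} for one input and in \cite{GLMP,Ghe} for several; see \cite{Mar}
for a recent survey. Here the quadratic moment $S$ competes with a cubic moment $m$ of
the same order, which vanishes on closed curves when there is only one input.
Lemma~\ref{iso} settles this competition exactly, and does not depend on the swimmer
model. For $R=\mathrm{Id}$ its extremal curves are circles through the origin, as in
the related isoperimetric problem with a power density \cite{DDNT}. We do not know of
an earlier statement of the lemma, or of a general criterion that yields $q_*$.

As regards locomotion, several magnetic swimmers can be steered by one field if one
exploits their different responses to it, as is done for other designs in
\cite{AK,LM}. Those strategies are neither local nor small-time, so they do not
conflict with Theorem~\ref{main}(iii). We have not studied the time needed to control
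four or more two-link swimmers, nor the effect of interactions between them.

\end{document}
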